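# On the invariance of the Wasserstein prior under transformations of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein prior does not depend on how a model is parameterised, but it may depend on the scale on which the data are recorded. We find all smooth univariate models, with any number of parameters, for which it does not. They are built from a single experiment: observing the direction from an unknown position on a line to a uniform random point of a planar region. For these models the prior is always proper and never the Jeffreys prior. We show that an improper one-parameter Wasserstein prior is not invariant even up to a bounded factor. We also show that the normal and gamma families are the only natural exponential families whose Wasserstein prior survives reduction to the sufficient statistic at every sample size.

## 1 Introduction

Invariance is one of the oldest criteria for choosing a prior by a formal rule (Hartigan, 1964; Kass and Wasserman, 1996). The prior of Jeffreys (1946) meets it in three senses. It is unaffected by reparameterising the model, by transforming the data one-to-one, and by reducing the data to a sufficient statistic. Li and Rubio (2022) replaced the Fisher information matrix (FIM) in Jeffreys' rule with the Wasserstein information matrix (WIM) of Li and Zhao (2019). They proved that the resulting *Wasserstein prior* keeps the first property.

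The other two cannot be taken for granted, since the Wasserstein distance uses the metric of the sample space. For instance, the normal model has the Wasserstein prior $\pi(\mu,\sigma)\propto1$, and three observations give a proper posterior. If the same observations are exponentiated, the rule returns $\pi(\mu,\sigma)\propto e^{2\mu+2\sigma^2}$, and the posterior is improper for every sample size. This raises the question of which models have a Wasserstein prior that does not depend on how the data are presented.

The question does not appear to have been studied. The theorem of Chentsov (1982) singles out the FIM among metrics that are invariant for all models at once. It says nothing about one given model, or about a determinant that need only be preserved up to a constant. The closest result in spirit is due to Lindley (1958). He showed that a fiducial distribution is a posterior precisely when $\partial_\theta F/f$ is a function of $x$ times a function of $\theta$, where $F$ and $f$ are the cdf and pdf. This linear equation leads to transformed location models. Factorisations of the same ratio govern attainment of the Wasserstein–Cramér–Rao bound (Nishimori and Matsuda, 2025; García Trillos et al., 2025). Our question leads instead to a factorisation of $\partial_\theta F/\sqrt f$. This condition is nonlinear, and turns out to be the inviscid Burgers equation.

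We give a complete classification (Theorem 1). The basic invariant model is a monotone function of $(U-\theta)/V$, where $(U,V)$ is uniform on a suitable planar region. All others are obtained by placing such models on disjoint intervals with known probabilities. It follows that an invariant Wasserstein prior is proper and differs from the Jeffreys prior, and that no analytic model with two or more parameters has one (Theorem 2). With one parameter, even approximate invariance forces propriety (Theorem 3). Finally, we settle the question of sufficiency for natural exponential families (Theorem 4). Proofs are in the Appendix.

## 2 Wasserstein information matrix of transformed data

Let $X$ have cdf $F(x\mid\theta)$, where $\theta$ ranges over a connected open set $\Theta\subset\mathbb R^d$. Throughout, the model is identifiable and $F$ is continuous on $\mathbb R\times\Theta$. On the open set $\{0<F<1\}$, we assume that $F$ is jointly $C^2$ and that $f=\partial_xF>0$. The interval $\mathcal D_\theta=\{x:0<F(x\mid\theta)<1\}$ may depend on $\theta$, and we write $\mathcal D=\bigcup_\theta\mathcal D_\theta$. Put

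$$
w(x\mid\theta)=\frac{\nabla_\theta F(x\mid\theta)}{\sqrt{f(x\mid\theta)}}\quad\text{for }x\in\mathcal D_\theta,
$$

and $w=0$ elsewhere. The WIM and the Wasserstein prior are

$$
W(\theta)=\int w(x\mid\theta)\,w(x\mid\theta)^\top dx,\qquad \pi_W(\theta)\propto\sqrt{\det W(\theta)}. \tag{1}
$$

We assume that $W(\theta)$ is finite and positive definite for every $\theta$.

Let $g:\mathcal D\to\mathbb R$ be $C^1$ with $g'>0$. Decreasing maps add nothing, since a change of sign preserves the WIM. Applying (1) to $g(X)$ gives

$$
W_g(\theta)=\int g'(x)^2\,w(x\mid\theta)\,w(x\mid\theta)^\top dx,\qquad \pi_g(\theta)\propto\sqrt{\det W_g(\theta)}. \tag{2}
$$

We call $g$ *admissible* if $W_g$ is finite on $\Theta$. We call it *local* if $g'^2=1+\eta$ for a nonnegative $\eta\in C_c^\infty(\mathcal D)$. Local transformations are admissible.

**Definition 1.** The Wasserstein prior is *data invariant* if $\pi_g\propto\pi_W$ for every admissible $g$.

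For $\mathbf x=(x_1,\dots,x_d)$, define

$$
D_\theta(\mathbf x)=\det[\,w(x_1\mid\theta),\dots,w(x_d\mid\theta)\,],\qquad q_\theta(\mathbf x)=\frac{D_\theta(\mathbf x)^2}{d!\,\det W(\theta)}.
$$

The identity of Andréief (1886) states that $d!\det\int\phi\phi^\top d\nu=\int\det[\phi(x_1),\dots,\phi(x_d)]^2\,d\nu^{\otimes d}$ for every square-integrable $\mathbb R^d$-valued function $\phi$. Hence $q_\theta$ is a symmetric pdf on $\mathcal D^d$, and

$$
\frac{\det W_g(\theta)}{\det W(\theta)}=\int\prod_{j=1}^d g'(x_j)^2\;q_\theta(\mathbf x)\,d\mathbf x. \tag{3}
$$

We measure the failure of invariance by

$$
\Delta=\sup_{g\text{ local}}\ \sup_{\theta,\tilde\theta\in\Theta}\ \log\frac{\pi_g(\theta)\,\pi_W(\tilde\theta)}{\pi_g(\tilde\theta)\,\pi_W(\theta)}\in[0,\infty].
$$

Likelihood ratios are unaffected by $g$. Thus $\Delta$ is also the supremum of the changes in log posterior odds that local transformations can produce.

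## 3 Invariant Wasserstein priors

### 3.1 One parameter case

Let $K$ be an open subset of the upper half-plane with finite area, and let $T$ be an open interval. We say that $K$ is *visible from* $T$ if there is a positive continuous function $r$ on $\mathbb R\times T$ such that

$$
K=\{(t+yv,\,v):y\in\mathbb R,\ 0<v<r(y,t)\}\quad\text{for every }t\in T. \tag{4}
$$

So $K$ is star-shaped about each point $(t,0)$. Any bounded convex $K$ whose boundary contains $T\times\{0\}$ is an example. Let

$$
G_K(y,t)=\operatorname{area}\{(u,v)\in K:u\le t+yv\}.
$$

Sweeping this set by rays from $(t,0)$ gives $G_K=\int_{-\infty}^y r(z,t)^2\,dz/2$. Sweeping it by parallel lines gives $G_K=\int_{-\infty}^t\operatorname{Leb}\{v:(s+yv,v)\in K\}\,ds$. Therefore

$$
\partial_yG_K=r^2/2,\qquad \partial_tG_K=r. \tag{5}
$$

Suppose that $K$ has area one and that $(U,V)$ is uniform on $K$. Then $G_K(\cdot,t)$ is the cdf of

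$$
Y=\frac{U-t}{V},
$$

the tangent of the bearing of $(U,V)$ as seen from $(t,0)$. By (5), $\partial_tG_K/\sqrt{\partial_yG_K}=\sqrt2$. The WIM of any increasing function of $Y$ is therefore free of $t$, and the Wasserstein prior is uniform on $T$ on every scale on which it is defined.

The representation of a pdf by a planar region is the ratio-of-uniforms method of Kinderman and Monahan (1977). In that language, a location family shears the region, whereas the present family translates it.

### 3.2 Multi-parameter case

Several such experiments can be combined, with positions that are linear in a common parameter.

**Definition 2.** A model is a *bearing model* if there exist

- a $C^2$ reparameterisation $\varphi=\varphi(\theta)$,
- finitely or countably many disjoint open intervals $J_k\subset\mathcal D$, with $C^2$ bijections $y_k:J_k\to\mathbb R$ satisfying $y_k'>0$,
- unit vectors $c_k\in\mathbb R^d$, and sets $K_k$ visible from the range of $c_k^\top\varphi$,

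such that $F(x\mid\theta)$ is free of $\theta$ for $x\notin\bigcup_kJ_k$, and

$$
P(X\in J_k,\ X\le x\mid\theta)=G_{K_k}\big(y_k(x),\,c_k^\top\varphi\big),\qquad x\in J_k.
$$

The index of the interval containing $X$ is ancillary, and $c_k$ plays the role of a covariate vector. Our main result is that there are no other invariant models.

**Theorem 1.** *The following are equivalent.*

*(i) The Wasserstein prior is data invariant.*

*(ii) $\pi_g\propto\pi_W$ for every local $g$, that is, $\Delta=0$.*

*(iii) The model is a bearing model.*

*In that case the whole WIM is constant in the parameter $\varphi$, for every admissible $g$:*

$$
W_g(\varphi)=\sum_k c_kc_k^\top\int_{J_k}\frac{2g'(x)^2}{y_k'(x)}\,dx. \tag{6}
$$

When $d=1$ and $\mathcal D\subset(0,\infty)$, the Box–Cox transformations $g_\lambda'(x)=x^{\lambda-1}$ already force this conclusion. Suppose that they are admissible and preserve the prior for all $\lambda$ in some open interval. By (3), the pdfs $q_\theta$ have the same Mellin transform on an interval. They therefore coincide, and (3) gives (i).

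The next result shows how restrictive invariance is.

**Theorem 2.** *Suppose that the Wasserstein prior is data invariant.*

*(i) It is proper: it is the uniform distribution of $\varphi$ on a bounded set.*

*(ii) If $F$ is real analytic on $\{0<F<1\}$, then $d=1$. If there is no $x\in\mathcal D$ at which $F(x\mid\theta)$ is free of $\theta$, then $d=1$ and the only interval is $J_1=\mathcal D$.*

*(iii) It is not proportional to the Jeffreys prior on any nonempty open set where the FIM is finite.*

In particular, there is no model for which the Wasserstein rule reproduces the Jeffreys prior on all scales.

### 3.3 Approximate invariance

One might settle for priors that agree up to a bounded factor. For a one-parameter model, this is still incompatible with impropriety.

**Theorem 3.** *Let $d=1$. If $\pi_W$ is improper, then $\Delta=\infty$.*

Section 4 shows that the converse fails, and that the restriction to $d=1$ is necessary.

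### 3.4 Sufficient statistics

Consider a natural exponential family $f(x\mid\theta)=e^{\theta x-\psi(\theta)}f_0(x)$ that satisfies the assumptions of Section 2. The WIM of an i.i.d. sample of size $n$ is $nW(\theta)$ (Li and Zhao, 2019), so the full sample has the prior $\pi_W$. The sufficient statistic $S_n=X_1+\dots+X_n$ has its own WIM $W_n$, given by (1), and its own prior $\pi_n\propto\sqrt{W_n}$. Let $\gamma=\psi'''/(\psi'')^{3/2}$ denote the skewness.

**Theorem 4.** *For each $\theta$, as $n\to\infty$,*

$$
W_n(\theta)=n^2\psi''(\theta)^2\left\{1+\frac{\gamma(\theta)^2}{4n}+o(n^{-1})\right\}. \tag{7}
$$

*Moreover, the following are equivalent.*

*(i) $\pi_n\propto\pi_W$ for all $n$.*

*(ii) Infinitely many of the $\pi_n$ are proportional to one another.*

*(iii) The family is normal with known variance or, up to a shift and a sign, gamma with known shape.*

Thus $\pi_n$ always approaches the flat prior on the mean $\psi'(\theta)$. The proof identifies $W_n$ with the second moment of the Stein kernel of $S_n$. Bounds of order $1/n$ on the corresponding squared Stein discrepancy appear in Courtade et al. (2019). Here we need the exact coefficient. The same two families arise in Lindley (1958), from a different requirement.

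## 4 Examples

### The half-disc

Let $(U,V)$ be uniform on the upper half of the unit disc, and let $X=\arctan\{(U-\theta)/V\}$ with $|\theta|<1$. The distance from $(\theta,0)$ to the circle in the direction $x$ is $\ell=\sqrt{1-\theta^2\cos^2x}-\theta\sin x$. For $|x|<\pi/2$,

$$
f=\frac{\ell^2}{\pi},\qquad \partial_\theta F=\frac{2\ell\cos x}{\pi},\qquad W_g(\theta)=\frac4\pi\int_{-\pi/2}^{\pi/2}g'(x)^2\cos^2x\,dx.
$$

Every admissible $g$ gives the uniform prior on $(-1,1)$. In contrast, the Fisher information is

$$
\frac4\pi\int_{-\pi/2}^{\pi/2}(\partial_\theta\ell)^2dx=\frac{4}{\sqrt{1-\theta^2}\,\big(1+\sqrt{1-\theta^2}\big)}.
$$

### Invariant models in every dimension

Let $\beta_1,\dots,\beta_d\in C_c^\infty(0,1)$ be nonzero with disjoint supports. For small $|t|$, the method of characteristics gives a smooth solution of $\partial_tF_k=\beta_k(x)\sqrt{\partial_xF_k}$ with $F_k(x,0)=x$. For $\theta$ near the origin, the cdf

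$$
F(x\mid\theta)=x+\sum_{k=1}^d\{F_k(x,\theta_k)-x\},\qquad 0<x<1,
$$

has $w=(\beta_1,\dots,\beta_d)^\top$. Its Wasserstein prior is data invariant by (2).

### The exponential, normal and skew-normal distributions

These models were studied by Li and Rubio (2022). For the exponential distribution with scale $\theta$, the map $g(x)=x^\lambda$ with $\lambda>0$ gives $\pi_g\propto\theta^{\lambda-1}$. The posterior is then proper exactly when $n>\lambda$. For the normal distribution, $g(x)=e^x$ gives

$$
W_g(\mu,\sigma)=e^{2\mu+2\sigma^2}\begin{pmatrix}1&2\sigma\\2\sigma&1+4\sigma^2\end{pmatrix},
$$

and hence the prior quoted in the Introduction. The posterior is improper because, for bounded $\mu$, the likelihood decays only like $\sigma^{-n}$.

For the skew-normal distribution with shape $\alpha$, Li and Rubio show that $\pi_W$ is proper. Their formula for the WIM gives $q_\alpha(x)/q_0(x)\propto e^{-\alpha^2x^2}/\Phi(\alpha x)$, where $\Phi$ is the standard normal cdf. For $\alpha>0$ this tends to zero as $x\to\infty$. Hence $\Delta=\infty$ by Lemma 1 of the Appendix, and the converse of Theorem 3 is false.

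### An improper prior that is nearly invariant

For $\theta\in(1,2)\times\mathbb R$, $0<x<1$ and small $\varepsilon>0$, let

$$
F(x\mid\theta)=x+\varepsilon x(1-x)\big(\theta_1\cos\theta_2+x\,\theta_1\sin\theta_2+\varepsilon x^2\arctan\theta_2\big).
$$

This model is identifiable. Expanding the determinant gives, uniformly in $\theta$ and $\mathbf x$,

$$
D_\theta(\mathbf x)=\varepsilon^2\theta_1\,x_1x_2(1-x_1)(1-x_2)(x_2-x_1)\{1+O(\varepsilon)\}.
$$

So $\Delta=O(\varepsilon)$ by (3). However, $\pi_W$ is bounded away from zero on an infinite strip and is improper. With two parameters, exact invariance implies propriety, but invariance up to an arbitrarily small error does not.

## 5 Discussion

We have determined when the Wasserstein prior is unaffected by monotone transformations of the data. Outside the bearing models, the prior is a function of both the model and the scale of measurement, and the scale should be reported as part of the prior specification. This dependence may be welcome when distances between observations have a physical meaning. Equation (3) describes it exactly.

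Three questions remain open. The first is the classification for multivariate data, where the WIM has no formula as simple as (1). The second is whether the $C^2$ assumption in Theorem 1 can be weakened to $C^1$, which suffices for (5). The third is whether $\pi_n\propto\pi_W$ for a single $n\ge2$ already characterises the normal and gamma families.

## Appendix

### Two lemmas

**Lemma 1.** *Suppose that $\Delta<\infty$. Then $\mathcal D_\theta=\mathcal D$ for all $\theta$. If $\Delta=0$, then $q_\theta$ is free of $\theta$. If $d=1$, then $q_\theta\le e^{2\Delta}q_{\tilde\theta}$ for all $\theta,\tilde\theta$.*

*Proof.* Suppose that $x\in\mathcal D\setminus\overline{\mathcal D_{\tilde\theta}}$. Take a test function $\eta\ge0$ supported in this open set, with $\eta(x)>0$, and let $g'^2=1+s\eta$. Then $W_g(\tilde\theta)=W(\tilde\theta)$. So, for each $\theta$, the determinant of $W(\theta)+s\int\eta\,ww^\top$ is bounded in $s>0$. This forces $\int\eta\,ww^\top=0$, and hence $\nabla_\theta F(x\mid\theta)=0$ whenever $x\in\mathcal D_\theta$.

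For $0<a<1$, the set $\{\theta:F(x\mid\theta)=a\}$ is therefore open and closed. It omits $\tilde\theta$, so it is empty. This contradicts $x\in\mathcal D$. Thus the open set $\mathcal D$ lies in the closure of the interval $\mathcal D_{\tilde\theta}$, and $\mathcal D=\mathcal D_{\tilde\theta}$. In particular, each $q_\theta$ is continuous on $\mathcal D^d$.

Now let $\Delta=0$ and take $g'^2=1+\sum_{j=1}^ds_j\eta_j$, with $s_j\ge0$ and test functions $\eta_j\ge0$. The right side of (3) is a polynomial in $(s_1,\dots,s_d)$ that is free of $\theta$. Its coefficient of $s_1\cdots s_d$ is $d!\int\prod_j\eta_j(x_j)\,q_\theta(\mathbf x)\,d\mathbf x$. These integrals determine $q_\theta$.

Finally, for $d=1$, equation (3) gives $1+s\int\eta q_\theta\le e^{2\Delta}(1+s\int\eta q_{\tilde\theta})$. Divide by $s$, let $s\to\infty$, and vary $\eta$. ∎

The second lemma applies the classical method of characteristics (Evans, 2010, Chapter 3). Subscripts $y$ and $t$ denote partial derivatives.

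**Lemma 2.** *Let $I$ and $T$ be open intervals, and let $G\in C^2(I\times T)$ satisfy $G_t=r>0$ and $G_y=r^2/2$. Suppose that each $G(\cdot,t)$ increases from $0$ to the same finite limit $p$. Then $I=\mathbb R$, and the set on the right of (4) does not depend on $t$. Moreover, for $t_0,t\in T$, the map*

$$
\xi\mapsto y=\xi-\frac{t-t_0}{r(\xi,t_0)} \tag{8}
$$

*is an increasing $C^1$ diffeomorphism of $\mathbb R$, and $r(y,t)=r(\xi,t_0)$.*

*Proof.* Equality of the mixed derivatives of $G$ gives the Burgers equation $r_y=rr_t$. Consider the solution of $dy/dt=-1/r(y,t)$ with $y(t_0)=\xi$. Along it,

$$
\frac{dr}{dt}=r_t-\frac{r_y}{r}=0,\qquad \frac{dG}{dt}=\frac r2>0.
$$

For $t_0\le t\le t_1\in T$, we have $y(t)\le\xi$ and

$$
G(y(t),t_1)\ge G(y(t),t)\ge G(\xi,t_0)>0.
$$

So $y(t)$ stays in a compact subset of $I$. The same holds backwards in time, using $G(\xi,t_0)<p$. The solution therefore exists on all of $T$ and is given by (8). As the flow of a $C^1$ equation, (8) is an increasing diffeomorphism of $I$.

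If $I$ had a finite endpoint $a$, then (8) would give $r(\xi,t_0)\ge\delta/|\xi-a|$ for some $\delta>0$. This contradicts $\int r^2/2=p$. Hence $I=\mathbb R$.

By (8), the point $(t+yr,r)$ is constant along each solution. So the curve

$$
\Gamma=\{(t+y\,r(y,t),\ r(y,t)):y\in\mathbb R\}
$$

does not depend on $t$. The map $(y,v)\mapsto(t+yv,v)$ is a homeomorphism of the upper half-plane, so the complement of $\Gamma$ there has exactly two components. The set in (4) is one of them and has area $p$. The other has infinite area. Thus $\Gamma$ determines the set in (4). ∎

### Proof of Theorem 1

Suppose that (iii) holds, and use the parameter $\varphi$. By (5), $\nabla_\varphi F=r\,c_k$ and $f=r^2y_k'/2$ on $J_k$. So $w=c_k\sqrt{2/y_k'}$ on $J_k$, and $w=0$ outside these intervals. This proves (6) and (i). Clearly (i) implies (ii).

Now assume (ii). By Lemma 1, all the distributions have support $\mathcal D$, and $q_\theta$ is free of $\theta$. Fix $\theta_0$ and put $b(x)=w(x\mid\theta_0)$.

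**Step 1: separation of variables.** We have $D_\theta^2=a(\theta)^2D_{\theta_0}^2$, where $a(\theta)=\{\det W(\theta)/\det W(\theta_0)\}^{1/2}>0$. For fixed $\mathbf x$, the continuous function $\theta\mapsto D_\theta(\mathbf x)$ vanishes either everywhere or nowhere. Since $\Theta$ is connected, $D_\theta=a(\theta)D_{\theta_0}$.

Choose points $\xi_1,\dots,\xi_d$ such that $B(\theta)=[w(\xi_1\mid\theta),\dots,w(\xi_d\mid\theta)]$ is invertible at $\theta_0$, and hence at every $\theta$. By Cramer's rule, each entry of $B(\theta)^{-1}w(x\mid\theta)$ is a ratio of two values of $D_\theta$. It is therefore free of $\theta$, and

$$
w(x\mid\theta)=A(\theta)\,b(x),\qquad A(\theta)=B(\theta)B(\theta_0)^{-1}. \tag{9}
$$

Both $A$ and $b$ are $C^1$. Let $\mathcal L$ be the $d$-dimensional space of functions spanned by $b_1,\dots,b_d$, and write $\partial_j=\partial/\partial\theta_j$. For each $\theta$, the functions $w_1,\dots,w_d$ form a basis of $\mathcal L$, and $\partial_jw_i\in\mathcal L$.

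**Step 2: the Wronskians of $b$ vanish.** Put $h=\sqrt f$, and let a prime denote $\partial_x$. From $\partial_jF=hw_j$ we obtain $2h\,\partial_jh=(hw_j)'$. Hence

$$
\partial_j\partial_iF=\frac{h'}{2h}w_iw_j+\frac12w_iw_j'+h\,\partial_jw_i.
$$

The left side is symmetric in $i$ and $j$, so

$$
w_iw_j'-w_jw_i'=2h\,(\partial_iw_j-\partial_jw_i). \tag{10}
$$

Fix $i,j$ and let $\omega=b_ib_j'-b_jb_i'$, which is free of $\theta$. By (9), (10) and bilinearity,

$$
\omega/h(\cdot\mid\theta)\in\mathcal L\quad\text{for every }\theta. \tag{11}
$$

Equivalently, $\omega(x)=Z(\theta)^\top\nabla_\theta F(x\mid\theta)$ for some vector field $Z$. Evaluating at $\xi_1,\dots,\xi_d$ shows that $Z$ is $C^1$. Along its integral curve $\theta(s)$ through $\theta_0$, for small $|s|$,

$$
F(x\mid\theta(s))=F(x\mid\theta_0)+s\,\omega(x).
$$

So $\omega$ is $C^2$ and tends to zero at both ends of $\mathcal D$. Write $h_0=h(\cdot\mid\theta_0)$ and $\rho=\omega'/h_0^2$. Then $f(\cdot\mid\theta(s))=h_0^2(1+s\rho)$, and (11) becomes

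$$
\omega\,h_0^{-1}(1+s\rho)^{-1/2}\in\mathcal L.
$$

A finite-dimensional space of functions is closed under pointwise limits. We may therefore differentiate repeatedly in $s$ and set $s=0$. This gives $\omega h_0^{-1}\rho^m\in\mathcal L$ for $m=0,\dots,d$. These $d+1$ functions are linearly dependent, so $\omega\,P(\rho)=0$ for some nonzero polynomial $P$.

On any component of $\{\omega\neq0\}$, the continuous function $\rho$ takes finitely many values and is thus constant. So $\omega$ is monotone there. But $\omega$ tends to zero at both ends of the component, which is a contradiction. Hence $\omega\equiv0$.

**Step 3: the intervals and local coordinates.** Let $J_k$ be the components of $\{x\in\mathcal D:b(x)\ne0\}$. Outside their union $\nabla_\theta F=0$, so $F$ is free of $\theta$ there. In particular, $p_k=P(X\in J_k\mid\theta)>0$ is free of $\theta$.

By Step 2, $b'$ is parallel to $b$ on $J_k$, so $b=|b|\,c_k$ there for a constant unit vector $c_k$. The $c_k$ span $\mathbb R^d$ because $W(\theta_0)$ is nonsingular.

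Step 2 and (10) also give $\partial_iw_j=\partial_jw_i$. Hence the vector field $A(\theta)c$ has a symmetric Jacobian for each $c=c_k$, and so for all $c\in\mathbb R^d$. Since $A$ is invertible, every point of $\Theta$ has a neighbourhood with $C^2$ coordinates $\chi$, ranging over a ball, such that $\nabla_\theta(c^\top\chi)=A(\theta)c$ for all $c$. In these coordinates, $\nabla_\chi F=h\,b$.

**Step 4: the regions.** Define $y_k$ on $J_k$ by $y_k'=2/|b|^2$, and let

$$
G(y\mid\theta)=P(X\in J_k,\ y_k(X)\le y\mid\theta).
$$

Regard $r=h|b|$ as a function of $y$ and $\theta$. Then $G_y=r^2/2$ and $\nabla_\chi G=r\,c_k$. On each coordinate ball, $G$ therefore depends on $\theta$ only through $t=c_k^\top\chi$, and Lemma 2 applies. It shows that $y_k$ maps $J_k$ onto $\mathbb R$. It also shows that, on the ball, the region

$$
\Omega_k(\theta)=\{(yv,v):y\in\mathbb R,\ 0<v<r(y\mid\theta)\}
$$

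is a fixed set translated by $(-c_k^\top\chi,0)$.

Put $K_k=\Omega_k(\theta_0)$. Since $\Theta$ is connected, $\Omega_k(\theta)=K_k-(t_k(\theta),0)$ for all $\theta$ and some number $t_k(\theta)$. This number is unique, because $K_k$ has finite positive area. Locally $t_k-c_k^\top\chi$ is constant, so $\nabla t_k=Ac_k$. Also $t_k(\theta_0)=0$.

Choose $d$ linearly independent vectors among the $c_k$, and define $\varphi(\theta)$ by $c_k^\top\varphi=t_k$ for these indices. Then $\nabla(c^\top\varphi)=Ac$ for all $c$. So $\varphi$ is a local $C^2$ diffeomorphism, and $t_k=c_k^\top\varphi$ for every $k$. Hence $K_k$ is visible from the range of $c_k^\top\varphi$, and $G(y\mid\theta)=G_{K_k}(y,c_k^\top\varphi)$.

Finally, $\varphi(\theta)$ determines $F(\cdot\mid\theta)$, so $\varphi$ is injective by identifiability. This proves (iii). ∎

### Proof of Theorem 2

We use the representation just constructed. Let $T_k\ni0$ be the range of $c_k^\top\varphi$.

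(i) Fix $(u,v)\in K_k$. By (4), $K_k$ contains the open segment joining $(u,v)$ to $(t,0)$ for every $t\in T_k$. These segments fill a set of area $|T_k|\,v/2$, which is at most $p_k\le1$. So each $T_k$ is bounded. Since the $c_k$ span $\mathbb R^d$, the range of $\varphi$ is bounded. By (6), the prior is uniform on it.

(ii) In the analytic case, $b$ is analytic. If $d\ge2$, take $c\neq0$ orthogonal to $c_1$. Then $c^\top b$ vanishes on $J_1$, hence on $\mathcal D$, which makes $W(\theta_0)$ singular. In the second case, the disjoint open intervals $J_k$ cover the interval $\mathcal D$. So there is only one, and (6) has rank one.

(iii) Outside $\bigcup_kJ_k$, the $C^1$ function $x\mapsto\nabla_\varphi F$ vanishes, so its derivative $\nabla_\varphi f$ vanishes almost everywhere on that set. By (5), the FIM is therefore

$$
\mathcal I(\varphi)=\sum_kI_k(c_k^\top\varphi)\,c_kc_k^\top,\qquad I_k(t)=2\int r_t(y,t)^2\,dy,
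$$

where $r$ is the function attached to $K_k$. Put $r_0=r(\cdot,0)$ and $m=r_0'/r_0^2$. Under the substitution (8) with $t_0=0$, we have $dy/d\xi=1+tm>0$ and $r_t=r_y/r=r_0'/\{r_0(1+tm)\}$. Hence

$$
I_k(t)=2\int\frac{r_0(\xi)^2\,m(\xi)^2}{1+t\,m(\xi)}\,d\xi.
$$

Here $m\not\equiv0$, because $r_0$ is positive and square integrable on $\mathbb R$. By the Cauchy–Binet formula,

$$
\det\mathcal I(\varphi)=\sum_{k_1<\dots<k_d}\det[c_{k_1},\dots,c_{k_d}]^2\prod_{j=1}^dI_{k_j}(c_{k_j}^\top\varphi).
$$

This is an integral, against a nonzero positive measure, of functions $\prod_j(1+m_j\,c_{k_j}^\top\varphi)^{-1}$ with all $m_j\neq0$ and linearly independent $c_{k_j}$. Each such function is strictly log-convex. So $\det\mathcal I$ is strictly convex on every ball where the FIM is finite, whereas $\det W$ is constant in $\varphi$. ∎

### Proof of Theorem 3

Assume that $\Delta<\infty$. We show that $\pi_W$ is proper.

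By Lemma 1, the zero set of $w(\cdot\mid\theta)$ in $\mathcal D$ is free of $\theta$, and so is $F$ on that set. Let $J$ be a component of its complement in $\mathcal D$. Then $p=P(X\in J\mid\theta)>0$ is constant, and $w$ has one sign on $J\times\Theta$.

Fix $x_*\in J$ and $\theta_0\in\Theta$, and let $t(\theta)$ be a primitive of $w(x_*\mid\theta)$. Then

$$
\sqrt{W(\theta)}=\frac{|t'(\theta)|}{\sqrt{q_\theta(x_*)}}\le\frac{e^{\Delta}\,|t'(\theta)|}{\sqrt{q_{\theta_0}(x_*)}}.
$$

Since $t$ is strictly monotone, it suffices to show that its range $T$ is bounded.

Define $y$ on $J$ by $y'=w(x\mid\theta_0)^{-2}$, and let $I$ be its range. Let $G(y,t)=P(X\in J,\ y(X)\le y\mid\theta)$, where $t=t(\theta)$. Then $G_t>0$ and

$$
G_y=\lambda\,G_t^2,\qquad \lambda=W(\theta_0)\,q_\theta(x_*)\,\frac{q_{\theta_0}(x)}{q_\theta(x)}.
$$

By Lemma 1, $0<\lambda_-\le\lambda\le\lambda_+<\infty$ for some constants $\lambda_\pm$. The function $p-G(-y,-t)$ has the same properties as $G$. After a shift of $t$, it is therefore enough to exclude $T\supset(-\infty,0]$. Suppose that this inclusion holds.

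Take $y_1\in I$ and put $\varepsilon=G(y_1,0)$. For $y\ge y_1$, solve $dt/dy=-2G_y/G_t$ with $t(y_1)=0$. The solution is decreasing, and along it

$$
\frac{dG}{dy}=-G_y=-\frac1{4\lambda}\left(\frac{dt}{dy}\right)^2.
$$

Since $G>0$, integration and the Cauchy–Schwarz inequality give

$$
G(y,t(y))\le\varepsilon,\qquad t(y)^2\le4\lambda_+\varepsilon\,(y-y_1). \tag{12}
$$

In particular, the solution continues up to $\sup I$. If $\sup I$ were finite, $t(y)$ would have a lower bound $t_*$. Then $G(y,t_*)\le\varepsilon<p$ for all $y\ge y_1$, contradicting $G(y,t_*)\to p$. So $\sup I=\infty$.

Along any straight line with slope $dt/dy=\kappa$,

$$
\frac{dG}{dy}=\lambda G_t^2+\kappa G_t\ge-\frac{\kappa^2}{4\lambda_-}.
$$

Choose $y_2$ with $G(y_2,0)=p/2$. For large $y$, apply this bound to the segment from $(y_2,0)$ to $(y,t(y))$. Together with (12), it gives

$$
\varepsilon\ge\frac p2-\frac{t(y)^2}{4\lambda_-(y-y_2)}\ge\frac p2-\varepsilon\,\frac{\lambda_+}{\lambda_-}\,\frac{y-y_1}{y-y_2}.
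$$

Letting $y\to\infty$ yields $\varepsilon(1+\lambda_+/\lambda_-)\ge p/2$. This is impossible, since $\varepsilon\to0$ as $y_1\downarrow\inf I$. ∎

### Proof of Theorem 4

Fix $\theta$, and write $\mu=\psi'(\theta)$ and $\sigma^2=\psi''(\theta)$. Let $F_n$ and $f_n$ be the cdf and pdf of $S_n$, and put $\tau_n=-\partial_\theta F_n/f_n$. Then $W_n=\mathbb E[\tau_n(S_n)^2]$ and

$$
\tau_n(s)f_n(s)=\mathbb E[(S_n-n\mu)\mathbf 1\{S_n>s\}].
$$

Thus $\tau_n$ is the Stein kernel of $S_n$. Fubini's theorem gives $\mathbb E[\tau_n(S_n)\zeta'(S_n)]=\mathbb E[(S_n-n\mu)\zeta(S_n)]$ whenever $\zeta'$ is continuous with compact support. Applying the case $n=1$ to each summand, conditionally on the others, yields the standard identity (see Courtade et al., 2019)

$$
\tau_n(S_n)=\mathbb E\Big[\sum_{i=1}^n\tau_1(X_i)\ \Big|\ S_n\Big].
$$

Fubini's theorem also gives $\mathbb E[\tau_1(X)]=\sigma^2$ and $\mathbb E[(X-\mu)\tau_1(X)]=\sigma^3\gamma/2$. Hence

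$$
\tau_1(x)=\sigma^2+\tfrac12\sigma\gamma\,(x-\mu)+e(x),
$$

where $e(X)$ is square integrable, centred and uncorrelated with $X$. Let $R_n=n^{-1/2}\sum_ie(X_i)$. By orthogonality,

$$
W_n=n^2\sigma^4+\tfrac14n\sigma^4\gamma^2+n\,\mathbb E\big[\mathbb E(R_n\mid S_n)^2\big]. \tag{13}
$$

To prove (7), we show that the last expectation tends to zero. The variables $R_n^2$ are uniformly integrable, since $R_n$ converges in law to a normal variable with the same variance. By Jensen's inequality, so are the variables $\mathbb E(R_n\mid S_n)^2$. It therefore suffices to prove convergence in $L^1$. That is, we need $\mathbb E[R_n\zeta_n(Z_n)]\to0$ for arbitrary measurable $|\zeta_n|\le1$, where $Z_n=(S_n-n\mu)/(\sigma\sqrt n)$.

Fix $0<\delta<1$. Write $R_n=R_n'+R_n''$ and $Z_n=Z_n'+Z_n''$, where the double primes collect the last $\lceil\delta n\rceil$ summands. Then $\limsup_n\mathbb E|R_n''|\le\sqrt\delta\,\|e(X)\|_2$.

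Standardised sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation (Prokhorov, 1952). Since $Z_n''$ is independent of $(R_n',Z_n')$, it follows that

$$
\mathbb E[R_n'\zeta_n(Z_n)]=\mathbb E[R_n'\tilde\zeta_n(Z_n')]+o(1),
$$

where $\tilde\zeta_n$ is the convolution of $\zeta_n$ with the $N(0,\delta)$ density. The functions $\tilde\zeta_n$ are bounded by one and have a common Lipschitz constant.

The pair $(R_n',Z_n')$ converges in law, together with its second moments, to a pair $(R,Z)$ of independent centred normal variables. By Skorokhod's representation, we may take this convergence to hold in $L^2$. Then

$$
\mathbb E[R_n'\tilde\zeta_n(Z_n')]=\mathbb E[R\,\tilde\zeta_n(Z)]+o(1)=o(1).
$$

Letting $\delta\to0$ proves (7).

Clearly (i) implies (ii). Under (ii), the ratio $W_n(\theta)/W_n(\tilde\theta)$ is constant along an infinite sequence of $n$. By (7), this ratio equals

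$$
\frac{\psi''(\theta)^2}{\psi''(\tilde\theta)^2}\left\{1+\frac{\gamma(\theta)^2-\gamma(\tilde\theta)^2}{4n}+o(n^{-1})\right\}.
$$

So $\gamma^2$ is constant, and by continuity so is $\gamma$. Note that $\{(\psi'')^{-1/2}\}'=-\gamma/2$. If $\gamma=0$, then $\psi$ is quadratic and the family is normal. Otherwise

$$
\psi(\theta)=-\frac4{\gamma^2}\log|\theta_*-\theta|+a_1\theta+a_0
$$

for constants $a_0$, $a_1$ and $\theta_*\notin\Theta$. By uniqueness of moment generating functions, one of $\pm(X-a_1)$ is gamma with shape $4/\gamma^2$. This proves (iii).

Conversely, under (iii) the skewness is constant, and $\tau_1$ is affine on the support. It equals $\sigma^2$ in the normal case and $|x-a_1|/|\theta_*-\theta|$ in the gamma case. So $e=0$, and (13) gives $\pi_n\propto\psi''$ for every $n\ge1$. This proves (i). ∎
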